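# A Short Proof of the Approximation Guarantee of BCT for Viral Marketing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The BCT algorithm of Nguyen, Thai and Dinh chooses seed users in a social network by sampling hyperedges until the greedy seed set covers a prescribed number of them. Their main theorem says that, for uniform seed costs, with probability at least $1-\delta$ the algorithm returns a $(1-1/e-\epsilon)$-approximate solution and draws at most a constant times a benchmark number of samples. We give a short, self-contained proof, with the same stopping threshold and the same range of parameters. The proof compares each poor seed set directly with an optimal one through a single product of independent factors. It needs no lower bound on the number of samples, no accurate estimate of any benefit, and no union bound over rounds. The same argument gives the ratio $1-1/\sqrt e-\epsilon$ for arbitrary positive costs, using a published bound for the greedy step and a threshold that counts all feasible sets. We also recover the expected running times, after linear preprocessing and provided that each node is affordable on its own.

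**Index Terms**—Viral Marketing, Influence Maximization, Stopping Rules, Supermartingales.

## 1 Introduction

A viral marketing campaign pays a few users to adopt a product and relies on them to persuade others. Kempe, Kleinberg and Tardos [2] cast the choice of these users as the *Influence Maximization* (IM) problem. Nguyen, Thai and Dinh [1] added a cost and a benefit for each user, which gives *Cost-aware Targeted Viral Marketing* (CTVM). Their algorithm BCT draws random subsets of users, called hyperedges, and picks a seed set greedily. It doubles the sample until that seed set meets at least $\Lambda$ hyperedges.

The difficulty in analyzing BCT is that the same samples determine both the answer and the time of stopping. The proof in [1] first confines the stopping time to a window that depends on the unknown optimum. It then applies a fixed-sample approximation theorem, adapted from [5], to each round and sums the failure probabilities.

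In this paper, we avoid that route. If BCT returns $S$, then $S$ has met at least $\Lambda$ hyperedges, and at least $1-1/e$ times as many as an optimal set $S^*$. For a poor set $S$, we exhibit a product that starts at 1, does not grow in expectation, and is at least $e^{\epsilon^2\Lambda/2}$ whenever these two conditions hold. So $S$ is returned with probability at most $e^{-\epsilon^2\Lambda/2}$, regardless of when the algorithm stops.

The paper contributes the following.

- We prove the main theorem of [1] (Theorem 1 there and here) from two lemmas of a few lines each and one union bound. The only tail bound used is Markov's inequality.
- The proof shows that the smaller threshold $2\epsilon^{-2}\ln(\binom nk/\delta)$ already suffices for $k$ seeds. The constant in the sample bound is absolute over the whole range $0<\epsilon<1-1/e$.
- We derive the companion results on running time, arbitrary costs and the Independent Cascade model. For arbitrary positive costs, we count feasible sets by $n^{k_{\max}}$, where $k_{\max}$ is their largest size, and the time bound assumes that each node is affordable. Examples show why such conditions are needed.

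**Related works.** Borgs et al. [3] introduced reverse influence sampling. Tang et al. [4], [5] sharpened the sufficient sample size and estimate the optimum in a first phase. Chen [6] pointed out that a fixed-sample guarantee does not automatically hold at a random sample size, and repaired [5] by resampling or by a union bound over sample sizes. Recently, Seddighin [7] and Zhang [8] removed the factor $k$ from the running time for IM, using different algorithms. Both papers include compact analyses of reverse sampling ([7, Sec. 4] and [8, Thm. 3.7]), with larger constants and other rules for choosing the sample size. All of these arguments show that the sample is large and then deduce that the estimates are accurate. Table 1 compares the closest ones with ours.

Our tools are known. The closest precedent is the analysis of a packing and covering algorithm by Koufogiannakis and Young [9, Lemma 1], which builds on Grigoriadis and Khachiyan [10]. They multiply powers of $1+\epsilon$ by powers of $1-\epsilon$, discard the cross term, and stop when a counter reaches a threshold. Our Lemma 3 uses this device and is closely related to their tail bound for randomly stopped sums [9, Lemma 10]. The maximal inequality is due to Ville [11]; see [12] for its general use. Sampling until a count is reached is classical in selection [13] and in estimation [14]. Our contribution is to apply the device to the pair formed by a poor seed set and an optimal one, which replaces the fixed-sample theory in the analysis of BCT.

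TABLE 1: What the analyses have to establish.

| Analysis | Sample size set by | Shows the sample is large | Shows estimates are accurate | Success probability |
|---|---|---|---|---|
| Nguyen et al. [1], using [5] | coverage threshold | yes | yes, in each round | $1-\delta$ |
| Seddighin [7, Sec. 4], after [3] | total size of samples | yes | yes | $1/3$ |
| Zhang [8] | separate estimation phase | yes | yes | $1-\delta$ |
| This paper | coverage threshold | no | no | $1-\delta$ |

**Organization.** Sections 2 and 3 recall the problem and the algorithm. Subsection 4.1 proves the main theorem, and the rest of Section 4 treats the companion results. Section 5 concludes. The appendices prove the standard facts we use and the running-time lemma.

## 2 Models and Problem Definitions

We work with the *Linear Threshold* (LT) model and return to the *Independent Cascade* (IC) model in Subsection 4.5.

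### 2.1 Model and Problem Definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. Node $u$ has a cost $c(u)>0$ and a benefit $b(u)\ge0$, and we put $\Gamma=\sum_u b(u)$. Edges have weights $w(u,v)\ge0$ with $\sum_u w(u,v)\le1$.

We use the live-edge form of the LT model [2]. Each node $v$ independently keeps at most one incoming edge, keeping $(u,v)$ with probability $w(u,v)$. Let $g$ be the resulting random graph and $R(g,S)$ the set of nodes reachable from $S$ in $g$. The *benefit* of $S$ is
$$\mathbb B(S)=\mathbb E\sum_{u\in R(g,S)}b(u).$$

**Definition 1** (CTVM [1])**.** *Given a budget $B$, maximize $\mathbb B(S)$ over the feasible sets, namely those with $\sum_{u\in S}c(u)\le B$.*

Fix an optimal set $S^*$, and assume $\mathsf{OPT}=\mathbb B(S^*)>0$. In the *uniform cost* case, $c\equiv1$ and $B=k\in\{1,\dots,n\}$. We may then take $|S^*|=k$, and we write $\mathsf{OPT}_k$ for the optimum.

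### 2.2 Summary of the RIS Approach

Reverse influence sampling (RIS) turns the problem into one of coverage.

**Definition 2** (Random hyperedge [3], [1])**.** *Draw $g$ and, independently, a source $u$ with probability $b(u)/\Gamma$. The hyperedge $\mathcal E$ consists of the nodes that can reach $u$ in $g$, including $u$.*

Let $\mathcal E_1,\mathcal E_2,\dots$ be an infinite sequence of independent hyperedges, of which the algorithm reads a prefix. Write
$$\deg_t(S)=|\{i\le t:\mathcal E_i\cap S\ne\emptyset\}|,\qquad p(S)=\frac{\mathbb B(S)}{\Gamma},\qquad p^*=p(S^*).$$

For uniform costs, the benchmark sample size of [1] is
$$\theta_B(\epsilon,\delta)=\frac{(2-2/e)\ln\big(2\binom nk/\delta\big)}{\epsilon_2^2\,p^*},\qquad \epsilon_2=\frac{\epsilon\beta}{(1-1/e)\alpha+\beta},\tag{1}$$
where $\alpha^2=\ln(2/\delta)$ and $\beta^2=(1-1/e)\ln(2\binom nk/\delta)$, with $\alpha,\beta>0$. All we use about $\epsilon_2$ is that $\epsilon/2\le\epsilon_2\le\epsilon$.

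## 3 BCT Approximation Algorithm

This section recalls the algorithm of [1] and two standard facts, which are proved in Appendix B.

### 3.1 Benefit Sampling

Under LT, a hyperedge is generated by following kept edges backwards from the source until the walk ends or repeats a node.

**Lemma 1.** *For every $S\subseteq V$, $\Pr[\mathcal E\cap S\neq\emptyset]=p(S)$.*

### 3.2 Solving the Max-Coverage Problem

For uniform costs, the selection routine adds $k$ distinct nodes one at a time. Each added node meets the largest possible number of hyperedges not yet met.

**Lemma 2.** *On $\mathcal E_1,\dots,\mathcal E_t$, this routine returns a set $\hat S$ with*
$$\deg_t(\hat S)\ge\rho\,\deg_t(S^*),\tag{2}$$
*where $\rho=1-1/e$.*

The routine for arbitrary costs, described in Subsection 4.4, satisfies (2) with a smaller $\rho$.

### 3.3 The Main Algorithm

**Algorithm 1** BCT with a positive integer threshold $\Lambda$

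1. **for** $t=\Lambda,2\Lambda,4\Lambda,\dots$ **do**
2. &emsp;Extend the sample to $\mathcal E_1,\dots,\mathcal E_t$ and run the selection routine to get $\hat S$.
3. &emsp;**if** $\deg_t(\hat S)\ge\Lambda$ **then return** $\hat S$.

We call these values of $t$ *checkpoints*, and write $m_{\mathcal H}$ for the one at which BCT returns. For uniform costs, the threshold of [1] is
$$\Lambda_L=\frac{(1+\epsilon_2)(2+2\epsilon_2/3)}{\epsilon_2^2}\,\ln\frac{6\binom nk}{\delta},\tag{3}$$
and we take $\Lambda=\lceil\Lambda_L\rceil$. Table 2 and Algorithm 2 of [1] print $\Lambda_L$ with an extra factor $\Gamma$. The value (3) is the one analyzed there (see its Lemma 3 and Eq. 31).

## 4 Approximation and Complexity Analysis

### 4.1 Approximation Guarantee for Uniform Cost CTVM

The proof has two steps: a poor set is unlikely ever to qualify as the output (Lemma 3), and $S^*$ soon forces the algorithm to stop (Lemma 4). We allow any $0<\epsilon<\rho\le2/3$, so that the proof also serves for arbitrary costs. Put $q=\rho-\epsilon$, and call $S$ *poor* if $p(S)<q\,p^*$.

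**Lemma 3.** *For each poor set $S$,*
$$\Pr\big[\exists t:\ \deg_t(S)\ge\Lambda\ \text{ and }\ \deg_t(S)\ge\rho\deg_t(S^*)\big]\le e^{-\epsilon^2\Lambda/2}.$$

*Proof.* Consider
$$W_t=(1+\epsilon)^{\deg_t(S)}\,(1-q\epsilon)^{\deg_t(S^*)}.$$
Let $X$ and $Y$ indicate whether a new hyperedge meets $S$ and $S^*$, respectively. That hyperedge multiplies $W$ by
$$(1+\epsilon X)(1-q\epsilon Y)\le1+\epsilon(X-qY).$$
By Lemma 1, this factor has mean at most $1+\epsilon(p(S)-qp^*)\le1$. The factors are independent and nonnegative, so the probability that $W_t$ ever reaches a level $x$ is at most $1/x$ (Appendix A).

By Bernoulli's inequality and $1/\rho\ge3/2$,
$$(1+\epsilon)(1-q\epsilon)^{1/\rho}\ \ge\ (1+\epsilon)\Big(1-\epsilon+\frac{\epsilon^2}{\rho}\Big)\ \ge\ 1+\frac{\epsilon^2}2+\epsilon^3\ \ge\ e^{\epsilon^2/2},\tag{4}$$
where the last step uses $e^y\le1+y+y^2$ for $0\le y\le1$. Hence, at any time $t$ as in the statement,
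$$W_t\ge\big[(1+\epsilon)(1-q\epsilon)^{1/\rho}\big]^{\deg_t(S)}\ge e^{\epsilon^2\Lambda/2}.\qquad\square$$

**Lemma 4.** *For each fixed $t\ge2\Lambda/(\rho p^*)$,*
$$\Pr[\deg_t(S^*)<\Lambda/\rho]\le e^{-\Lambda/4}\le e^{-\epsilon^2\Lambda/2}.$$

*Proof.* The mean of $2^{-\deg_t(S^*)}$ is $(1-p^*/2)^t\le e^{-\Lambda/\rho}$. By Markov's inequality, the probability is at most $(2/e)^{\Lambda/\rho}$. Now use $2/e<e^{-1/4}$, $\rho<1$ and $\epsilon^2<1/2$. □

**Proposition 1.** *Let $0<\epsilon<\rho\le2/3$ and $0<\delta<1$. Suppose that the selection routine satisfies (2), and that its outputs and $S^*$ lie in a fixed family of at most $N$ sets. If $\Lambda\ge2\epsilon^{-2}\ln(N/\delta)$, then*
$$\Pr\Big[m_{\mathcal H}<\frac{4\Lambda}{\rho p^*}\ \text{ and }\ \mathbb B(\hat S)\ge(\rho-\epsilon)\mathsf{OPT}\Big]\ge1-\delta.$$

*Proof.* Let $T$ be the first checkpoint that is at least $2\Lambda/(\rho p^*)$. The checkpoints start below this value and double, so $T<4\Lambda/(\rho p^*)$.

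Consider the event of Lemma 4 at time $T$, and the events of Lemma 3 for the at most $N-1$ poor sets in the family. Their total probability is at most $Ne^{-\epsilon^2\Lambda/2}\le\delta$. Suppose that none occurs.

If BCT reaches $T$, then (2) gives $\deg_T(\hat S)\ge\Lambda$, so $m_{\mathcal H}\le T$. At time $m_{\mathcal H}$, the output satisfies both inequalities in Lemma 3, by the stopping test and (2). It is therefore not poor. □

The main theorem of [1] follows by substituting its parameters.

**Theorem 1.** *For uniform costs, $0<\epsilon<1-1/e$ and $0<\delta<1$, BCT with threshold (3) satisfies*
$$\Pr\Big[m_{\mathcal H}=O(\theta_B(\epsilon,\delta))\ \text{ and }\ \mathbb B(\hat S)\ge\Big(1-\frac1e-\epsilon\Big)\mathsf{OPT}_k\Big]\ge1-\delta,$$
*where the implied constant is absolute.*

*Proof.* Take $\rho=1-1/e<2/3$ and $N=\binom nk$. Since $\epsilon_2\le\epsilon$, we have $\Lambda_L\ge2\epsilon^{-2}\ln(N/\delta)$, and Proposition 1 applies. Since $\epsilon_2<1$ and $\ln(6N/\delta)\le3\ln(2N/\delta)$, comparing (1) with (3) gives $\Lambda/p^*\le2\Lambda_L/p^*\le16\,\theta_B/\rho$. □

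### 4.2 Time Complexity

As in [1], sources and LT edges are drawn in constant time from alias tables [15]. Building the tables takes $O(m+n)$ time, which we count separately as preprocessing.

The next lemma rests on a cancellation used in [3], [4]: when $p^*$ is small, there are many samples but each is cheap. For node weights $a(v)\ge1$, write $a(U)=\sum_{v\in U}a(v)$.

**Lemma 5.** *Suppose that $c(v)\le B$ for all $v$, and that (2) holds for a constant $\rho\in(0,1)$. If the round at checkpoint $t$ takes time $O(A+\sum_{i\le t}a(\mathcal E_i))$, then BCT takes expected time $O(a(V)\Lambda+A\log n)$.*

The proof is in Appendix B.

**Theorem 2.** *In the setting of Theorem 1, under LT and after preprocessing, BCT takes expected time $O\big(n\epsilon^{-2}\ln(2\binom nk/\delta)\big)$.*

*Proof.* Generating $\mathcal E_i$ takes $O(|\mathcal E_i|)$ time. With nodes kept in buckets by marginal gain, greedy selection takes $O(n+\sum_{i\le t}|\mathcal E_i|)$ time, because each node–hyperedge incidence causes at most one decrement. So Lemma 5 applies with $a\equiv1$ and $A=n$.

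If $k<n$, then $\Lambda\ge\ln\binom nk\ge\ln n$. If $k=n$, there is only one round. In both cases the expected time is $O(n\Lambda)$. □

### 4.3 Sample Complexity and Comparison to the Original Proof

The proof in [1] combines four results: a fixed-sample theorem adapted from [5], a bound on early stopping, a guarantee for each round, and a bound on late stopping that invokes the fixed-sample theorem again. These involve three union bounds over seed sets and a series over rounds. Here, Lemma 3 replaces the first three results. Lemma 4 replaces the fourth and concerns only the set $S^*$.

The sharper sample bound stated in [1, Eq. 19] also follows by looking at $S^*$ alone. Take $\rho=1-1/e$ and the threshold (3). At the first checkpoint $t\ge\Lambda/(qp^*)$, the binomial variable $Z=\deg_t(S^*)$ has mean $\mu\ge\Lambda/q$, so $\Lambda/\rho\le(1-\epsilon/\rho)\mu$. The Chernoff bound $\Pr[Z\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}$ then gives
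$$\Pr\Big[m_{\mathcal H}\ge\frac{2\Lambda}{qp^*}\Big]\le e^{-\epsilon^2\Lambda/2}\le\frac\delta6.$$
This implies the bound in [1], which has $\Lambda_L/(1-\epsilon_2^2)\ge\Lambda_L+1$ in place of $\Lambda$.

### 4.4 Approximation Guarantee for Arbitrary Cost CTVM

For arbitrary costs, the routine repeatedly adds the node with the best ratio of marginal coverage to cost among those that still fit the budget. It returns the better of this set and the best affordable single node [16]. We use the following deterministic result.

**Fact** (Tang et al. [17, Thm. 2.1])**.** *For a monotone submodular function $f$ with $f(\emptyset)=0$ under a knapsack constraint, this routine attains at least $0.405$ times the optimum.*

Applied to $f=\deg_t$, it gives (2) with $\rho=1-1/\sqrt e<0.405$. The paper [1] takes this ratio from [16], whose proof had a gap that [17] closes.

Let $k_{\max}$ be the largest size of a feasible set. There are at most $n^{k_{\max}}$ nonempty feasible sets, since each is the set of entries of some $k_{\max}$-tuple. Put
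$$\Lambda=\Big\lceil\frac{(1+\epsilon_2')(2+2\epsilon_2'/3)}{\epsilon_2'^2}\,\ln\frac{6n^{k_{\max}}}\delta\Big\rceil.\tag{5}$$
Here $\epsilon_2'\in[\epsilon/2,\epsilon]$ is defined as in (1), but with $\beta^2=(1-1/e)k_{\max}\ln(2n/\delta)$.

**Theorem 3.** *For positive costs, $0<\epsilon\le1$ and $0<\delta<1$, BCT with threshold (5) satisfies*
$$\Pr\big[\mathbb B(\hat S)\ge(1-1/\sqrt e-\epsilon)\mathsf{OPT}\big]\ge1-\delta.$$
*If also $c(v)\le B$ for all $v$, its expected time under LT, after preprocessing, is $O(n\epsilon^{-2}\ln(n^{k_{\max}}/\delta))$.*

*Proof.* Let $\rho=1-1/\sqrt e$. For $\epsilon<\rho$, apply Proposition 1 with $N=n^{k_{\max}}$. For $\epsilon\ge\rho$, every output qualifies, and BCT stops almost surely because $\deg_t(S^*)\to\infty$.

One selection makes $O(k_{\max})$ scans of the nodes and at most one decrement per incidence. Apply Lemma 5 with $a\equiv1$ and $A=nk_{\max}$, and note that $k_{\max}\ln n\le\Lambda$. □

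**Remark.** Theorem 3 differs from the printed statement in [1] on two points.

1. *The threshold.* The text of [1] counts feasible sets by $n^{k_{\max}}$, as we do, but its Eq. 21 retains $\binom nk$. Suppose that $C=\binom n{k_{\max}}$ replaces $n^{k_{\max}}$ in (5).

   If $k_{\max}\le n/2$, the approximation guarantee still holds. For $\rho\le1/2$, the left side of (4) is at least $1+\epsilon^2+\epsilon^3\ge e^{\epsilon^2}$, and $\epsilon^2<1/4$. So Lemmas 3 and 4 both give the bound $e^{-\epsilon^2\Lambda}\le\delta/C^2$, while $N\le k_{\max}C\le C^2$.

   For larger $k_{\max}$, the guarantee can fail. Take $B=n-1$ and no edges. Give $n-1$ nodes cost 1 and benefit 9, and give one node $z$ cost $n-1-\Lambda$ and benefit $n-1$. Then $C=n$, so $\Lambda=\Theta(\log n)$ for fixed $\epsilon$ and $\delta$. With probability tending to 1, the node $z$ is sampled in the first round, and BCT returns $z$ with at most $\Lambda$ other nodes. The ratio achieved is at most $1/9+o(1)$.

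2. *Affordability.* Take two isolated nodes, an unaffordable one with benefit 1 and an affordable one with benefit $\gamma$. The expected number of samples is unbounded as $\gamma\to0$. So the time bound needs an assumption such as $c(v)\le B$.

### 4.5 Extension to the IC Model

Under IC, each edge $(u,v)$ is kept independently with probability $w(u,v)\in[0,1]$, with no constraint on the sums. A hyperedge is generated by a backward search from its source.

**Theorem 4.** *Theorems 1–3 hold under IC, with the same assumptions and with the leading factor $n$ in the running times replaced by $m+n$.*

*Proof.* Lemma 1 holds for any distribution of $g$, so only the cost of sampling changes. Generating $\mathcal E$ takes time $O(a(\mathcal E))$ with $a(v)=1+d_{in}(v)$. Apply Lemma 5 with $a(V)=m+n$. □

## 5 Conclusion

The guarantee of BCT follows from two properties of its output: it meets $\Lambda$ hyperedges, and it meets at least $\rho$ times as many as an optimal set. One product shows that a poor set is unlikely ever to have both. Since Lemma 3 covers all times at once, the approximation guarantee holds for any schedule of checks. Doubling matters only for efficiency.

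## References

[1] H. T. Nguyen, M. T. Thai, and T. N. Dinh, "A billion-scale approximation algorithm for maximizing benefit in viral marketing," *IEEE/ACM Trans. Netw.*, 2017.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003, pp. 137–146.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *SODA*, 2014, pp. 946–957.

[4] Y. Tang, X. Xiao, and Y. Shi, "Influence maximization: Near-optimal time complexity meets practical efficiency," in *SIGMOD*, 2014, pp. 75–86.

[5] Y. Tang, Y. Shi, and X. Xiao, "Influence maximization in near-linear time: A martingale approach," in *SIGMOD*, 2015, pp. 1539–1554.

[6] W. Chen, "An issue in the martingale analysis of the influence maximization algorithm IMM," arXiv:1808.09363, 2018.

[7] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

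[8] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[9] C. Koufogiannakis and N. E. Young, "A nearly linear-time PTAS for explicit fractional packing and covering linear programs," *Algorithmica*, 2014; arXiv:0801.1987.

[10] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Oper. Res. Lett.*, 1995.

[11] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[12] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surveys*, 2020; arXiv:1808.03204.

[13] T. Cacoullos and M. Sobel, "An inverse-sampling procedure for selecting the most probable event in a multinomial distribution," in *Multivariate Analysis*. Academic Press, 1966, pp. 423–455.

[14] P. Dagum, R. Karp, M. Luby, and S. Ross, "An optimal algorithm for Monte Carlo estimation," *SIAM J. Comput.*, pp. 1484–1496, 2000.

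[15] A. J. Walker, "An efficient method for generating discrete random variables with general distributions," *ACM Trans. Math. Softw.*, pp. 253–256, 1977.

[16] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Inform. Process. Lett.*, pp. 39–45, 1999.

[17] J. Tang, X. Tang, A. Lim, K. Han, C. Li, and J. Yuan, "Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 5, no. 1, Art. 8, 2021.

## Appendix A: The Maximal Inequality

**Lemma 6** (Ville [11])**.** *Let $W_t=F_1\cdots F_t$, where the $F_i$ are independent and nonnegative with $\mathbb EF_i\le1$. For $x>0$, $\Pr[\exists t:W_t\ge x]\le1/x$.*

*Proof.* Freeze the product the first time it is at least $x$. Whether $F_i$ is applied depends only on earlier factors, so the mean of the frozen product never increases from its initial value 1. By Markov's inequality, the probability of freezing by time $t$ is at most $1/x$. Let $t\to\infty$. □

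## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

Given $g$, the hyperedge meets $S$ exactly when its source lies in $R(g,S)$. This has probability $\sum_{u\in R(g,S)}b(u)/\Gamma$. Average over $g$. □

### B.2 Proof of Lemma 2

Let $S$ be the current greedy set and $D=\deg_t(S^*)-\deg_t(S)$. If $D>0$, at least $D$ hyperedges meet $S^*$ but not $S$, and one of the $k$ nodes of $S^*$ meets at least $D/k$ of them. So each step multiplies $\max(D,0)$ by at most $1-1/k$. After $k$ steps, $D\le(1-1/k)^k\deg_t(S^*)\le\deg_t(S^*)/e$. □

### B.3 Proof of Lemma 5

Every singleton is feasible, so Lemma 1 gives
$$\mathbb E\,a(\mathcal E)=\sum_v a(v)\,p(\{v\})\le a(V)\,p^*.$$
In the same way, $1\le\mathbb E|\mathcal E|\le np^*$.

Let $\sigma$ be the first integer $s$ with $\deg_s(S^*)\ge\Lambda/\rho$. It is a sum of $\lceil\Lambda/\rho\rceil$ geometric waiting times, so $\mathbb E\sigma=\lceil\Lambda/\rho\rceil/p^*$. By (2), a checkpoint $t>\Lambda$ is reached only if $\deg_{t/2}(S^*)<\Lambda/\rho$. Since also $\sigma\ge\Lambda$, every checkpoint reached is at most $2\sigma$. There are thus at most $2+\log_2(\sigma/\Lambda)$ rounds, which is $O(\log n)$ in expectation by Jensen's inequality. This accounts for the term $A\log n$.

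Now fix a checkpoint $t>\Lambda$ and an index $i\le t$. Fix $t/2-1$ indices among the first $t/2$, all different from $i$. If $t$ is reached, then fewer than $\Lambda/\rho$ of the corresponding hyperedges meet $S^*$. That event is independent of $\mathcal E_i$ and has probability $\Pr[\sigma\ge t/2]$. Hence
$$\mathbb E\big[a(\mathcal E_i)\,\mathbf 1\{t\text{ is reached}\}\big]\le a(V)\,p^*\Pr[t\le2\sigma].$$
This also holds for $t=\Lambda$, where the last probability is 1. Summing over $i\le t$ and over the checkpoints $t$ bounds the remaining expected work by a constant times
$$a(V)\,p^*\;\mathbb E\sum_{\text{checkpoints }t\le2\sigma}t\ \le\ 4\,a(V)\,p^*\,\mathbb E\sigma\ =\ O(a(V)\Lambda).\qquad\square$$
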